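# Fourier phase retrieval with a known first entry: under ETH, the threshold for efficient recovery is a power ratio of N/log N

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Xu proved that, unless P = NP, no linearly convergent algorithm recovers every signal $x\in\mathbb C^N$ from its Fourier magnitude and its first entry. In their instances that entry is exponentially small. We determine how large it can be, for exact data and signals with Gaussian rational entries. Let $\Gamma$ be the ratio of $|x(0)|^2$ to the energy of the other entries. If $\Gamma=\Omega(N/\log N)$, a solution can be computed in polynomial time. If $\Gamma$ is only guaranteed to exceed a function that is $o(N/\log N)$, then under the Exponential Time Hypothesis (ETH) no polynomial-time algorithm can always achieve even constant correlation with the unknown entries. The governing parameter is $d=(N-1)\log_2(1+1/\Gamma)$. Every complex signal with $x(0)\neq0$ has at most $2^d$ solutions, and is determined by its Fourier magnitude and any number $k>d/2$ of leading entries. For $d\le N-1$, examples show that $d$ cannot be lowered by more than $O(\sqrt d)$ in either statement.

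## 1. Introduction

### 1.1. Problem setup

Put $n=N-1\ge1$. We identify a signal $x\in\mathbb C^N$ with the polynomial $X(z)=\sum_{j=0}^n x(j)z^j$ and write $\|x\|=\|X\|$ for its Euclidean norm. Knowing the Fourier magnitude of $x$ means knowing $|X|$ on the unit circle $\mathbb T$, or equivalently the autocorrelation
$$r(j)=\sum_l\overline{x(l)}\,x(l+j),\qquad |X(z)|^2=\sum_{|j|\le n}r(j)z^j\quad(z\in\mathbb T).$$
Suppose that $x(0)\ne0$ is known too, so that the unknown is the tail $x'=(x(1),\dots,x(n))$. The known entry acts as a reference, like the impulse added in [7] or the carrier of a Kramers–Kronig receiver [10]. Its strength is measured by the *power ratio*
$$\Gamma(x)=|x(0)|^2/\|x'\|^2 .$$

Huang and Xu [8] showed that an algorithm reaching accuracy $\epsilon$ in $\mathrm{poly}(N)\log(1/\epsilon)$ polynomial-time steps, which they call a *linear algorithm*, would imply P = NP. Their signals satisfy $|X(1)|\ge2^n|x(0)|$, so the known entry carries at most a fraction $N4^{-n}$ of the energy. On the other hand, $\Gamma(x)\ge n$ gives $|x(0)|\ge\|x'\|_1$. The signal is then of minimum phase and can be recovered efficiently [7]. These two ranges are exponentially far apart, which raises the question:

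*How strong can the known entry be while Fourier phase retrieval remains intractable?*

### 1.2. Fourier phase retrieval with known entries

Regarding uniqueness, the magnitude alone leaves up to $2^{N-2}$ nontrivially different signals [2]. One known end point determines almost every signal, and $\lceil N/2\rceil$ leading entries determine every signal of support length $N$ [3, Corollary 3.4 and Theorem 3.5]. These statements do not use the size of the known entries.

Regarding algorithms, K. Huang, Eldar and Sidiropoulos [7] recover minimum phase signals by convex programming or spectral factorization. No bound on $\Gamma$ below $n$ guarantees minimum phase, since $1-\frac{1+\eta}{n}(z+\dots+z^n)$ has a zero inside the unit disc for every $\eta>0$. On the negative side, [8] was preceded by an NP-completeness result of Sahinoglou and Cabrera [13] on retrieval from the initial sample. Przybyłek and Siedlecki [12] recently proved hardness for phaseless polynomial interpolation. We know of no earlier lower bound in which the known entry dominates the signal.

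### 1.3. Our contributions

We study the following problem.

> **Fourier phase retrieval.** Given the data $(r,x(0))$ of a signal $x$ with $x(0)\neq 0$, find a *solution*, that is, a vector $y\in\mathbb C^N$ with autocorrelation $r$ and $y(0)=x(0)$.

Since $r(0)=\|x\|^2$, all solutions have the same power ratio. A signal is *rational* if its entries lie in $\mathbb Q(\mathrm i)$. Algorithms are deterministic, and polynomial time refers to the bit length of the data.

For a constant $c\in(0,1]$, a *$c$-estimator* is an algorithm that returns a nonzero $u\in\mathbb Q(\mathrm i)^n$ with
$$|\langle u,y'\rangle|\ge c\,\|u\|\,\|y'\|\quad\text{for some solution }y .$$
Our main result locates the threshold.

**Theorem 1.1.** *Let $g$ be a positive function, and let $\mathcal S_g$ be the class of rational signals, of all lengths $N$, with $\Gamma(x)\ge g(N)$.*

1. *If $g(N)=\Omega(N/\log N)$, an exact solution can be computed in polynomial time on $\mathcal S_g$.*
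2. *If $g(N)=o(N/\log N)$ and ETH holds, there is no polynomial-time $c$-estimator on $\mathcal S_g$ for any constant $c>0$.*
3. *If $g(N)\le N^{1-\delta}$ for a constant $\delta>0$, the conclusion of part 2 holds assuming only $\mathrm P\ne\mathrm{NP}$.*

An algorithm that reaches accuracy $\epsilon$ in time polynomial in the input length and in $1/\epsilon$ gives a polynomial-time $\frac12$-estimator: rescale so that $\|x'\|\ge2$ and take $\epsilon=1$. Parts 2 and 3 therefore exclude linear algorithms, and also algorithms with a polynomial sublinear rate, a case left open in [8].

The threshold is explained by the *effective degree*
$$d(x)=n\log_2\frac{\|x\|^2}{|x(0)|^2}=n\log_2\Big(1+\frac1{\Gamma(x)}\Big).$$
The next theorem says that $d$ takes the place of $n$ in the classical bounds, and that the constant in its definition is the right one.

**Theorem 1.2.** *Let $x\in\mathbb C^N$ with $x(0)\ne0$, and let $d=d(x)$.*

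1. *$X$ has at most $d$ zeros in the closed unit disc.*
2. *There are at most $2^d$ solutions.*
3. *If $k>d/2$, then $x$ is the only solution whose first $k$ entries are $x(0),\dots,x(k-1)$.*

*Conversely, let $m\ge9$ be an integer and let $n\ge m+2\sqrt m$. Among the signals of length $n+1$ with $d\le m+3\sqrt m$, there is one with $m$ zeros on $\mathbb T$, one with at least $\binom m{\lfloor m/2\rfloor}$ solutions, and one that shares its first $\lfloor m/2\rfloor$ entries with another solution.*

Thus, uniformly for $1\le D\le n$, the largest number of solutions of a signal with $d(x)\le D$ is $2^{D-O(\sqrt D)}$.

The same parameter controls the running time. By a *0–1 system* we mean a system $Ae=b$ in unknowns $e\in\{0,1\}^m$, with integer coefficients written in unary.

**Theorem 1.3.**

1. *For a rational signal, an exact solution can be computed in time $2^{d/2}$ times a polynomial in the input length.*
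2. *Let $m\ge9$ and $n\ge m+2\sqrt m$. A 0–1 system with $m$ unknowns can be converted, in time polynomial in its size and in $n$, into data for signals of length $n+1$ that have a solution if and only if the system does. Every solution is rational, satisfies $d\le m+3\sqrt m$, and yields a solution of the system in polynomial time.*

So, however long the signal is, each unit of effective degree can hold asymptotically one Boolean unknown.

**Remark 1.4.** The upper bounds come from the inequality
$$\prod_{j=1}^n\big(1+|a_j|^{2n}\big)^{1/n}\le\Big\|\prod_{j=1}^n(1-a_jz)\Big\|^2 .\tag{1}$$
By superadditivity of the geometric mean, the left side is at least $\prod\max(1,|a_j|^2)+\prod\min(1,|a_j|^2)$. Hence (1) sharpens Gonçalves' inequality (see [4]). We are not aware of an earlier statement of (1), although its ingredients are classical.

The idea of encoding a hard problem in the moduli of the zeros is taken from [8]. The new point in the lower bounds is to create these zeros at very small cost in energy.

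### 1.4. Organization

Section 2 recalls the description of the solutions and the facts we need from complexity theory. Theorems 1.2, 1.3 and 1.1 are proved in Sections 3, 4 and 5 respectively. Section 6 lists some remaining questions.

## 2. Preliminaries

### 2.1. Characterization of the solutions

After scaling we assume $x(0)=1$. Write $X=\prod_{j=1}^n(1-a_jz)$, where some $a_j$ may vanish. To *flip* a factor $1-az$ with $a\ne0$ is to replace it by $1-z/\bar a$. For $F\subset\{j:a_j\ne0\}$, let $X_F$ be the result of flipping the factors indexed by $F$. For a polynomial $f$ with $f(0)=1$, let $f^\#$ be the result of flipping all its nonconstant linear factors.

The following description is standard [2].

**Lemma 2.1.** *Let $\tau>0$. A polynomial $Y$ satisfies $Y(0)=1$ and $|Y|=|X|/\tau$ on $\mathbb T$ if and only if $Y=X_F$ for a set $F$ with $\prod_{j\in F}|a_j|=\tau$.*

*Proof.* On $\mathbb T$ we have $|1-z/\bar a|=|1-az|/|a|$, so $|X_F|=|X|/\prod_{F}|a_j|$. Also, $|f|^2$ agrees on $\mathbb T$ with a nonzero constant multiple of $z^{-\deg f}ff^\#$. If $Y(0)=1$ and $|Y|$ is proportional to $|X|$, it follows that $YY^\#=XX^\#$. Hence $X$ and $Y$ have the same total number of zeros in each set $\{w,1/\bar w\}$, which means that $Y=X_F$ for some $F$. ∎

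The solutions correspond to $\tau=1$.

### 2.2. Complexity theory and 0–1 systems

ETH asserts that, for some $\delta_0>0$, 3-SAT with $v$ variables cannot be decided in time $O(2^{\delta_0v})$. By the sparsification lemma [6], one may equivalently let $v$ count variables and clauses together.

A clause with literals $L_1,L_2,L_3$, each of the form $e_j$ or $1-e_j$, holds exactly when
$$L_1+L_2+L_3=1+e'+2e''$$
for some new $e',e''\in\{0,1\}$, which are then unique. We call the 0–1 systems obtained from 3-SAT in this way *clause systems*. Their size is polynomial in the number $m$ of unknowns, and deciding their solvability is NP-hard. Under ETH there is $\delta_1>0$ such that this cannot be done in time $O(2^{\delta_1m})$.

We also use the fact that polynomials over $\mathbb Q(\mathrm i)$ can be factored into irreducibles in polynomial time [9].

## 3. Proof of Theorem 1.2

We first prove (1) and then construct polynomials for which it is nearly an equality. The first proof combines a standard identity for companion matrices (see [1]), a case of Weyl's inequalities [16], and Hadamard's inequality.

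**Lemma 3.1.** *If $X=\prod_{j=1}^n(1-a_jz)$, then $\prod_{j=1}^n(1+|a_j|^{2n})\le\|X\|^{2n}=2^{d(x)}$.*

*Proof.* Let $M$ be the $n\times2n$ matrix whose rows are the $n$ successive shifts of $(x(n),\dots,x(0),0,\dots,0)$. Split it into square blocks, $M=[M_0\ \ M_1]$. The block $M_1$ is lower triangular with unit diagonal.

The equation $Mu=0$ says that $u_0,\dots,u_{2n-1}$ obey the recurrence $\sum_{j=0}^nx(j)u_{t-j}=0$ for $n\le t<2n$. Let $C$ be the companion matrix that advances a window of $n$ consecutive terms by one step. Its characteristic polynomial is $\prod_j(z-a_j)$. Since $C^n$ sends the first half of $u$ to the second half, $M_0=-M_1C^n$. Each row of $M$ has norm $\|X\|$, so Hadamard's inequality gives
$$\det\big(I+C^n(C^n)^*\big)=\det(MM^*)\le\|X\|^{2n}.$$

The matrix $C^n$ is unitarily similar to a triangular matrix $T$ with diagonal $(a_j^n)$. By the Cauchy–Binet formula, $\det(I+TT^*)$ is the sum of the squared moduli of all minors of $T$, including the empty one. The principal minors alone contribute $\prod_j(1+|a_j|^{2n})$. ∎

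**Lemma 3.2.** *Let $m\ge9$ and $n\ge m+2\sqrt m$. There is a polynomial $P$ of degree at most $n$, with $P(0)=1$ and with $m$ distinct zeros on $\mathbb T$, such that*
$$n\log_2\|P\|^2\le m+\tfrac52\sqrt m .$$
*These zeros and the coefficients of $P$ can be computed to $B$ bits in time $\mathrm{poly}(n,B)$.*

*Proof.* Put $\ell=\lfloor n/\sqrt m\rfloor$ and $q=n-\ell$. The hypotheses give $q\ge m+\sqrt m-2>m$ and $q\ge2\ell>\ell+1$. Let $\omega=e^{2\pi\mathrm i/q}$ and $Z=\{\omega,\omega^2,\dots,\omega^m\}$. We write $\int$ for the mean over $\mathbb T$. For a trigonometric polynomial of degree less than $q$, it equals the mean over the $q$-th roots of unity.

The plan is to lower the squared modulus to about $\frac12$ on $Z$ using low frequencies, and to cancel what remains using high frequencies.

**Step 1: a smooth indicator of $Z$.** Take the Fejér–Korovkin kernel $\Phi(z)=|\sum_{j=0}^\ell c_jz^j|^2$, where $c_j$ is proportional to $\sin\frac{(j+1)\pi}{\ell+2}$ and $\sum c_j^2=1$. The numbers $\kappa(t)=\Phi(\omega^t)/q$, for integers $-q/2<t\le q/2$, form a probability distribution, and
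$$\sum_t\kappa(t)\cos\frac{2\pi t}q=\sum_jc_jc_{j+1}=\cos\frac\pi{\ell+2}.$$
Since $1-\cos(2\pi t/q)\ge8t^2/q^2$, we obtain $\sum\kappa(t)t^2\le\pi^2q^2/(16(\ell+2)^2)$. Hence $\sum\kappa(t)|t|\le q/(\ell+2)$.

Define $h(z)=\frac1q\sum_{\zeta\in Z}\Phi(z\bar\zeta)$ on $\mathbb T$. It has degree at most $\ell$ and mean $m/q$. Moreover $0\le h\le1$, because the same sum over all $q$-th roots of unity equals $1$. A rotation by $\omega^{-t}$ moves at most $|t|$ points of $Z$ out of $Z$, so
$$\Delta:=\sum_{\zeta\in Z}\big(1-h(\zeta)\big)\le\sum_t\kappa(t)|t|\le\frac q{\ell+2}.$$

**Step 2: low frequencies.** By the Fejér–Riesz theorem, $1-h/2=|H|^2$ on $\mathbb T$ for a polynomial $H$ of degree at most $\ell$ with no zeros in the closed disc. Using $1-u/2\ge2^{-u}$ on $[0,1]$, we get
$$\|H\|^2=1-\frac m{2q},\qquad|H(0)|^2=\exp\int\ln(1-h/2)\ge2^{-m/q}.$$

**Step 3: high frequencies.** The exponents $\ell+1,\dots,n$ form a complete residue system modulo $q$. So there is a polynomial $G$ with only these exponents that equals $H$ on $Z$ and vanishes at the other $q$-th roots of unity. By the discrete Parseval identity,
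$$\|G\|^2=\frac1q\sum_{\zeta\in Z}\Big(1-\frac{h(\zeta)}2\Big)=\frac{m+\Delta}{2q}.$$
As $G$ and $H$ are orthogonal, $\|H-G\|^2=1+\Delta/(2q)$. The polynomial $P=(H-G)/H(0)$ vanishes on $Z$, has $P(0)=1$, and satisfies
$$n\log_2\|P\|^2\le\frac{nm}q+\frac n{2(\ell+2)\ln2}\le\frac m{1-1/\sqrt m}+\sqrt m\le m+\tfrac52\sqrt m .$$

For the last assertion, replace $P$ by the polynomial of least norm with degree at most $n$, constant term $1$ and zeros at $Z$. Its tail is $-V^*(VV^*)^{-1}\mathbf 1$, where $V=(\zeta^j)_{\zeta\in Z,\,1\le j\le n}$. The first $q$ columns show that $VV^*\succeq qI$, so this expression can be evaluated to $B$ bits in polynomial time. ∎

*Proof of Theorem 1.2.* Each zero of $X$ in the closed disc has $|a_j|\ge1$ and contributes a factor of at least $2$ in Lemma 3.1. This proves part 1.

Expand the product in Lemma 3.1 as $\sum_F\prod_{j\in F}|a_j|^{2n}$. By Lemma 2.1, each solution accounts for at least one term equal to $1$. This proves part 2.

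For part 3, let $X_F$ be a solution with the same first $k$ entries as $X$, and put $s=|F|$. Then
$$2^s=\prod_{j\in F}2|a_j|^n\le\prod_{j\in F}(1+|a_j|^{2n})\le2^d,$$
so $s<2k$. Let $f=\prod_{j\in F}(1-a_jz)$. The polynomial $E=f-f^\#$ is divisible by $z^k$, because $X-X_F=E\cdot X/f$. Since $\prod_F|a_j|=1$, we have $f^\#(z)=\mu z^s\overline{f(1/\bar z)}$ with $|\mu|=1$. It follows that $E(z)=-\mu z^s\overline{E(1/\bar z)}$. So $E$ can contain only exponents between $k$ and $s-k$, and therefore $E=0$.

For the converse, write the polynomial of Lemma 3.2 as $P=S\prod_{j=1}^m(1-\alpha_jz)$ with distinct $\alpha_j\in\mathbb T$. It is itself the first example. Every sufficiently close polynomial of degree at most $n$ has $d\le m+3\sqrt m$.

For the second example, take $t>1$ close to $1$. Replace $\lfloor m/2\rfloor$ of the $\alpha_j$ by $t\alpha_j$ and the others by $\alpha_j/t$. The $\binom m{\lfloor m/2\rfloor}$ resulting polynomials are distinct, and they have the same data by Lemma 2.1.

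For the third, put $k=\lfloor m/2\rfloor$ and $Q=\prod_{j=1}^{2k}(1-\alpha_jz)$. There is $\mu\in\mathbb T$ such that $\bar\mu z^{-k}Q(z)$ is real on $\mathbb T$. For small $\eta>0$, the two polynomials $(Q\pm\mathrm i\eta\mu z^k)\,P/Q$ are distinct, have equal modulus on $\mathbb T$, and share their first $k$ coefficients. ∎

## 4. Proof of Theorem 1.3

For part 1 we read Lemma 3.1 as a lower bound on the probability of guessing the signal. For part 2 we hide a 0–1 system in a small perturbation of a given polynomial. The next lemma does this in the generality needed for Section 5.

**Lemma 4.1.** *Let $\rho\in[\frac12,1]$ be a ratio of odd positive integers. Let $P=S\prod_{j=1}^m(1-\alpha_jz)$ have degree at most $n$, with $P(0)=1$, $\|P\|\le2$ and $|\alpha_j|\in\{1,\rho\}$. Assume that $P$ and the $\alpha_j$ can be computed to $B$ bits in time $\mathrm{poly}(n,B)$. For $e\in\{0,1\}^m$, let $P_e$ be obtained by flipping the factors $1-\alpha_jz$ with $e_j=1$.*

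*Given a 0–1 system $Ae=b$, one can compute rational data $(r,1)$, in time polynomial in $n$ and the sizes of $A,b,\rho$, whose set of complex solutions is*
$$\Big\{Y_e:\ Ae=b,\ \ \prod_j|\alpha_j|^{e_j}=\rho\Big\}.$$
*Here $Y_e$ is rational and $\|Y_e-P_e\|\le1/(4n)$. For every nonzero column $j$ of $A$, the bit $e_j$ can be read from $Y_e$ in polynomial time.*

*Proof.* Let $s$ be the number of equations. Let $W$ be the product of $2\cdot s!$ with the numerator and denominator of $\rho$. For a large integer $R$, put
$$q_l=1+(R+l)W\quad(0\le l\le s),\qquad t_l=q_l/q_0\quad(1\le l\le s).$$
Each $q_l$ is coprime to $W$, and in particular odd. A prime dividing two of them would divide their difference and hence $W$, so they are pairwise coprime. Consequently, for integer exponents,
$$\rho^{k_0}t_1^{k_1}\cdots t_s^{k_s}=1\quad\Longrightarrow\quad k_1=\dots=k_s=0.\tag{2}$$
Also $1<t_l\le1+s/R$.

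Choose $\tilde\alpha_j\in\mathbb Q(\mathrm i)$ close to $\alpha_j$, with $|\tilde\alpha_j|=|\alpha_j|$ and with distinct arguments, using the rational parametrization of $\mathbb T$. Choose $\tilde S$ close to $S$, of degree at most $n-m$, with constant term $1$ and all other coefficients in $2\cdot3^{-B}\mathbb Z[\mathrm i]$ for a large integer $B$. Define
$$a_j=\tilde\alpha_j\prod_lt_l^{A_{lj}},\qquad Y_0=\tilde S\prod_{j=1}^m(1-a_jz),\qquad\tau=\rho\prod_lt_l^{b_l}.$$
Let $Y_e$ be obtained from $Y_0$ by flipping the factors $1-a_jz$ with $e_j=1$. Let $r$ be the autocorrelation of $Y_0/\tau$.

Power series division shows that the coefficients of $S$ are at most $2^{O(n)}$ in modulus and can be approximated in polynomial time. It therefore suffices to make $\|\tilde S-S\|$ and all $|a_j-\alpha_j|$ smaller than $2^{-C_0n}$, for an absolute constant $C_0$, to ensure $\|Y_e-P_e\|\le1/(4n)$ for every $e$. This needs only polynomially many bits, since $A$ and $b$ are written in unary.

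By Lemma 2.1, the solutions are obtained from $Y_0$ by flipping a set of factors $1-az$ for which the product of the numbers $|a|^2$ is $\tau^2$. We claim that no factor of $\tilde S$ takes part.

Extend the 2-adic valuation to a valuation $v$ on the algebraic numbers in $\mathbb C$. If $1-\beta z$ is a nonconstant factor of $\tilde S$, then $\beta$ is a root of a monic polynomial whose other coefficients have positive valuation. Hence $v(\beta)>0$. The conjugate polynomial has the same property, so $v(\bar\beta)>0$ and $v(|\beta|^2)>0$. In contrast, $|a_j|$ and $\tau$ are ratios of odd integers and have valuation zero. The claim follows.

Thus the solutions are the $Y_e$ with
$$\prod_j|\alpha_j|^{e_j}\prod_lt_l^{(Ae)_l}=\rho\prod_lt_l^{b_l}.$$
By (2), this is the stated set.

Finally, if column $j$ is nonzero then $|a_j|\neq1$, again by (2). Since the arguments of the $a_j$ are distinct, $Y_e/\tilde S$ vanishes at $1/a_j$ exactly when $e_j=0$. ∎

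*Proof of Theorem 1.3.* For part 2, apply Lemma 4.1 with $\rho=1$ to the polynomial of Lemma 3.2, which has $1\le\|P\|\le2$. Flipping a factor with $|\alpha_j|=1$ changes nothing, so $P_e=P$ for all $e$. Every solution therefore has
$$d\le n\log_2\|P\|^2+2n\log_2\Big(1+\frac1{4n}\Big)\le m+3\sqrt m .$$
Unknowns with zero columns can be set arbitrarily, and the others are read from the solution.

We turn to part 1. The degree $\nu$ of $X$ is the largest lag with $r(\nu)\ne0$, and we may assume $\nu\ge1$. The polynomial $XX^\#$ is known, being $z^\nu\sum_jr(j)z^j$ scaled to have constant term $1$. Its irreducible factors over $\mathbb Q(\mathrm i)$, normalized in the same way and counted with multiplicity, fall into pairs $(f_1,f_1^\#),\dots,(f_t,f_t^\#)$. The signal is a product $X=g_1\cdots g_t$ with one member $g_l$ from each pair.

Let $\lambda(f)$ be the squared modulus of the leading coefficient of $f$. Then $\lambda(X)=|r(\nu)|^2$ and $\lambda(X_F)=\lambda(X)/\prod_F|a_j|^4$. By Lemma 2.1, a choice $h_1,\dots,h_t$ of one member from each pair gives a solution exactly when
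$$\lambda(h_1)\cdots\lambda(h_t)=|r(\nu)|^2.\tag{3}$$

Give the member $h$ the weight $w(h)=1/(1+\lambda(h)^n)$, and give a sequence of choices the product of its weights. Since $\lambda(h^\#)=1/\lambda(h)$, the two weights in a pair sum to $1$. (If $h=h^\#$, we regard them as two choices of weight $\frac12$.) Lemma 3.1 yields
$$\prod_lw(g_l)^{-1}=\prod_l\big(1+\lambda(g_l)^n\big)\le\prod_j(1+|a_j|^{2n})\le2^d.\tag{4}$$
We now use a weighted form of the meet-in-the-middle method of Horowitz and Sahni [5].

> **Algorithm 1.** Factor $XX^\#$ and form the pairs. For each $s=1,\dots,t$ and each choice of $h_s$:
>
> 1. List all $(h_1,\dots,h_{s-1})$ of weight at least $2^{-d/2}$.
> 2. List all $(h_{s+1},\dots,h_t)$ of weight at least $2^{-d/2}$.
> 3. Sort the second list by the product of the values $\lambda(h_l)$. For each item of the first list, search for a completion satisfying (3). If one is found, return $h_1\cdots h_t$.

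The weights of all choices on a fixed set of indices sum to $1$, so each list has at most $2^{d/2}$ items. A list can be built one index at a time within the same bound, because extending a sequence lowers its weight. Since $2^d=r(0)^n$, all comparisons reduce to comparisons of rationals of polynomial length. This gives the running time.

To see that the algorithm succeeds, take the largest $s\le t$ such that $(g_1,\dots,g_{s-1})$ has weight at least $2^{-d/2}$. If $s=t$, the suffix is empty and has weight $1$. Otherwise $(g_1,\dots,g_s)$ has weight less than $2^{-d/2}$, and (4) shows that $(g_{s+1},\dots,g_t)$ is in the second list. ∎

## 5. Proof of Theorem 1.1

The solutions built in the proof of Theorem 1.3 are all close together, so approximating them reveals nothing. To defeat estimators we add a bounded number of *pointer* factors. Exactly one of them is flipped in any solution, and this flip produces most of the energy of the tail. Different pointers produce almost orthogonal tails, so even a weak estimate rules out half of the pointers.

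Amplifying a few bits of a witness is a familiar device [14]. The pruning of prefixes used below is in the spirit of [11].

**Lemma 5.1.** *Fix $c\in(0,1]$ and put $K=2\lceil32/c^2\rceil$. Let $m\ge K$ and $n\ge72K^3m$. Consider a 0–1 system in unknowns $e_1,\dots,e_m,p_1,\dots,p_K$ that includes the equation $\sum_lp_l=1$. In time polynomial in $n$ and the size of the system, one can compute data for signals of length $n+1$ with the following properties.*

1. *If the system is solvable, these are the data of a rational signal with $\Gamma\ge n/(288Km)$.*
2. *From any nonzero rational vector $u$ one can compute in polynomial time a set $I\subset\{1,\dots,K\}$ with $|I|\le K/2$. If $|\langle u,y'\rangle|\ge c\|u\|\|y'\|$ for some solution $y$ of the data, then the system has a solution with $p_l=1$ for some $l\in I$.*

*Proof.* Put
$$\rho=1-\frac{144Km}{2n+1},\qquad\sigma^2=\frac{1-\rho^2}{\rho^2}.$$
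Then $\rho$ is a ratio of odd integers, and
$$36Km/n\le1-\rho\le72Km/n\le K^{-2}.\tag{5}$$

For $k\le m$, let $D_k(z)=1-\frac1J\sum_{j=1}^Jz^{jk}$ with $J=\lfloor n/(2k)\rfloor$. This polynomial has degree at most $n/2$ and is divisible by $1-z^k$. It is bounded by $2$ on the closed disc, and $\|D_k-1\|^2=1/J\le4k/n$. Therefore
$$P(z)=D_m(z)\,D_K(\rho z)\quad\text{satisfies}\quad\|P-1\|\le6\sqrt{m/n}\le1 .$$

Apply Lemma 4.1 to $P$, with $m+K$ unknowns. Assign the $e_j$ to the factors of $1-z^m$, and assign $p_l$ to the factor $1-\rho\xi^lz$, where $\xi=e^{2\pi\mathrm i/K}$. The product condition in that lemma is equivalent to $\sum p_l=1$. So every solution of the system gives a solution of the data, and all solutions of the data arise in this way.

If $p_l=1$, the corresponding solution $Y$ is within $1/(4n)$ of $PB_l$, where
$$B_l(z)=\frac{1-\rho^{-1}\xi^lz}{1-\rho\xi^lz}=1+V_l(z),\qquad V_l(z)=-(\rho^{-1}-\rho)\sum_{j\ge1}\rho^{j-1}\xi^{lj}z^j .$$
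We take norms and inner products in $L^2(\mathbb T)$. Summing geometric series gives
$$\|V_l\|=\sigma,\qquad|\langle V_l,V_k\rangle|=\sigma^2\frac{1-\rho^2}{|1-\rho^2\xi^{l-k}|}.$$

Since $|B_l|=1/\rho$ on $\mathbb T$, and $\rho^2\sigma^2\ge36Km/n$ by (5),
$$\|PB_l-B_l\|\le6\rho^{-1}\sqrt{m/n}\le\sigma/\sqrt K\le c\sigma/8 .$$
The error $1/(4n)$ is smaller than $6\sqrt{m/n}$, and hence also at most $c\sigma/8$. Identifying $y'$ with $Y-1$, we conclude that
$$\|y'-V_l\|\le c\sigma/4.\tag{6}$$
In particular $\|y'\|^2\le\frac{25}{16}\sigma^2\le4(1-\rho)\le288Km/n$. This proves part 1.

For $l\ne k$ we have $|1-\rho^2\xi^{l-k}|\ge\rho|1-\xi^{l-k}|\ge2/K$. By (5), $|\langle V_l,V_k\rangle|\le\sigma^2/K$. So the Gram matrix of the $V_l$ has norm at most $2\sigma^2$, and
$$\sum_l|\langle u,V_l\rangle|^2\le2\sigma^2\|u\|^2.\tag{7}$$

Evaluate the ratios $|\langle u,V_l\rangle|/(\sigma\|u\|)$ to sufficient constant accuracy. This gives a set $I$ that contains every $l$ with ratio at least $c/2$ and no $l$ with ratio below $c/4$. By (7), $|I|\le32/c^2\le K/2$.

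If $u$ has correlation at least $c$ with the tail of a solution whose pointer is $l$, then (6) gives
$$|\langle u,V_l\rangle|/\|u\|\ge c\|y'\|-c\sigma/4\ge c\sigma/2 .$$
Hence $l\in I$. ∎

*Proof of Theorem 1.1.* Part 1 follows from Theorem 1.3, because $d\le n/(\Gamma\ln2)=O(\log N)$.

For the other parts, suppose that a polynomial-time $c$-estimator exists on $\mathcal S_g$, and let $K$ be as in Lemma 5.1. We claim that there is a constant $C_1$ such that a clause system with $m\ge K$ unknowns can be decided in time $O(n^{C_1})$, for any $n$ satisfying
$$n\ge72K^3m\qquad\text{and}\qquad g(n+1)\le\frac n{288Km}.\tag{8}$$

We build sets $\mathcal L_t\subset\{0,1\}^t$ of size at most $K/2$, maintaining the following invariant: if the system is solvable, then some solution has a prefix in $\mathcal L_t$. Let $\mathcal L_0$ consist of the empty word.

Given $\mathcal L_{t-1}$, extend its words by one bit in both ways, obtaining distinct words $w_1,\dots,w_{K'}$ with $K'\le K$. Add to the original system the equations
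$$\sum_{l=1}^Kp_l=1,\qquad p_l=0\ \ (l>K'),\qquad e_j=\sum_{l\le K'}w_l(j)\,p_l\ \ (1\le j\le t).$$
They say that $e$ begins with the word selected by the pointer. Apply Lemma 5.1, run the estimator on the resulting data, and compute $I$ from its output. Set
$$\mathcal L_t=\{w_l:\ l\in I,\ l\le K'\}.$$

If the original system is solvable, then so is the enlarged one. By (8), the data then come from a signal in $\mathcal S_g$, and part 2 of Lemma 5.1 preserves the invariant. We may therefore reject if a list becomes empty, or if the estimator exceeds its time bound or fails to return a nonzero vector. After $m$ rounds, we accept exactly when some word of $\mathcal L_m$ solves the system. This proves the claim.

Suppose that $g(N)=o(N/\log N)$. Fix a rational $\alpha>0$ and take $n=2^{\lceil\alpha m\rceil}$. Then $m\le\alpha^{-1}\log_2n$, so (8) holds for all large $m$. Clause systems are thus decided in time $O(2^{C_1\alpha m})$. Since $\alpha$ is arbitrary and $C_1$ does not depend on it, ETH fails.

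Suppose instead that $g(N)\le N^{1-\delta}$, where we may assume $\delta\le1$. Then $n=m^{\lceil2/\delta\rceil}$ satisfies (8) for all large $m$, and P = NP follows. ∎

**Remark 5.2.** The hardness does not come from non-uniqueness. If the 3-SAT formula has at most one satisfying assignment, then every instance given to the estimator has at most one complex solution. By the Valiant–Vazirani theorem [15], deciding such formulas in polynomial time implies NP = RP. So, assuming NP ≠ RP, part 3 holds even for estimators that need only work on signals uniquely determined by their data.

## 6. Discussions

The obstruction found by Huang and Xu persists when the known entry carries almost all of the energy. Under ETH it persists as long as the share allowed to the unknown entries is $\omega((\log N)/N)$, and it disappears when that share is $O((\log N)/N)$. In the worst case, therefore, efficient algorithms can save a factor of order $\log N$ in reference power over the minimum phase method, and no more.

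Three questions remain open here. First, we do not know the true size of the second-order term, which we bound by $O(\sqrt d)$ in Theorem 1.2. Second, our results concern exact data, and Algorithm 1 uses exact factorization, so the threshold for stable recovery from noisy data may be different. Third, the proof of Lemma 3.1 uses the fact that the known entry is an end point. It would be interesting to find the sharp analogue for a reference in the interior of the signal.
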